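# Block Preconditioners for Mixed-dimensional Flow on Meshes with Thin Elements and Delaunay Slivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest-order mixed flux-mortar discretization of Darcy flow in fractured porous media. The constants in the block preconditioning theory of Budiša and Hu depend on the shape regularity of the mesh. We construct block diagonal and block triangular preconditioners whose bounds are uniform over all simplicial meshes, cellwise constant permeability tensors and mortar grids for which the system is uniquely solvable.

For matching grids and two classes of degenerate meshes, the only global solves are with graph Laplacians, which gives a randomized solver of nearly linear arithmetic cost. The first class is defined by the maximum angle condition in the metric of the inverse permeability. The second consists of Delaunay tetrahedral meshes of a convex domain, in general position and with bounded radius–edge ratio. Here we assume a constant scalar permeability in each subdomain, and dihedral angles bounded away from π along the ridges of the subdomains. Such meshes may contain any number of arbitrarily flat slivers. The condition number obtained with the earlier block diagonal preconditioner is unbounded on both classes.

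## 1 Introduction

Meshes that conform to a fracture network are often badly shaped. An acute intersection forces thin elements. In three dimensions, Delaunay refinement controls the ratio of circumradius to shortest edge but leaves *slivers*, tetrahedra with well-shaped faces and almost no volume [25, 11].

We consider the mixed-dimensional discretization of Boon, Nordbotten and Yotov [7]. Budiša and Hu [9] proved norm equivalence and field-of-values (FOV) equivalence for block preconditioners built from the flux mass matrix $A$ and the matrix $BD_A^{-1}B^T$, where $B$ is the divergence and $D_A$ is the diagonal of $A$. Their constants depend on shape regularity, and their iteration counts rise markedly on a realistic network. The later auxiliary space theory [8] also assumes shape regularity. Other block factorizations for fracture flow are studied in [1, 16]. The recent mass inverse approximations of [19] improve on $D_A^{-1}$ in practice, with bounds that depend on the element maps.

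The closest results on distorted elements concern primal formulations. Boman, Hendrickson and Vavasis [6] approximate stiffness matrices by graph Laplacians, with constants depending on mesh quality, and point to work of Phillips and Miller on small angles. Avron, Chen, Shklarski and Toledo [3] approximate those element matrices that allow it, including some ill-conditioned ones, and keep the others exactly. Chen and Wells [10] add local direct solves near bad cells to a multigrid smoother. The approaches of [12, 24] change the discretization on degenerate cells. We know of no earlier reduction of the unmodified mixed system to graph Laplacians that is uniform in the flatness and number of slivers.

Our preconditioners replace each cell that satisfies a maximum angle condition by a tree of resistors. Each connected cluster of admissible slivers, defined in Section 2.2, is contracted to one node and receives a local solve of bounded size. Any remaining cell keeps its exact matrix, as in [3]. We prove the following.

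1. The condition number and FOV bounds depend only on two thresholds chosen by the user, and not on the mesh, the coefficients or the mortar grids (Theorem 4.5).
2. If no cell keeps its exact matrix and each mortar cell lies within one face and one lower-dimensional cell, a system with $N$ unknowns is solved to accuracy $\varepsilon$, with high probability, in $O(N\log^4N\log(1/\varepsilon))$ expected operations (Theorem 4.6).
3. The second result applies to both mesh classes described in the abstract, whereas the condition number bound of [9] extends to neither (Section 5).

The resistor trees combine hybridization [2] and the finite volume reading of Raviart–Thomas elements [4] with the elementwise approach of [6, 3]. The main new step is Lemma 4.4. It shows that a cluster of admissible Delaunay slivers acts, up to a constant, as a perfect conductor between its neighbors. Diagonal lumping treats the same cluster as an insulator.

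Section 2 describes the discretization and the mesh geometry, and Section 3 recalls the algebraic framework. The preconditioners are built and analyzed in Section 4 and applied to the two mesh classes in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Discretization

Let $n\in\{2,3\}$. The medium consists of flat polytopal subdomains of dimensions $0\le d\le n$, each with its own conforming simplicial mesh. A subdomain of dimension zero is a single cell. The interface $\Gamma$ is the disjoint union of the boundary parts along which a subdomain meets a subdomain of one dimension less. The two sides of a fracture count separately. The interface carries an arbitrary mortar mesh.

A face is either *interior*, when it is shared by two cells of one subdomain, or it is a Dirichlet, no-flow or interface face. Cells sharing an interior face are *neighbors*, and connectedness of a set of cells always refers to this relation. The permeability $K$ is symmetric positive definite and constant on each cell. The interface resistance $\gamma K_\nu^{-1}$ is positive.

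For $v\in\mathbb{RT}_0(T)$ let $F_{T,f}$ be the outward flux through the face $f$, and put $a_T(v)=\int_TK^{-1}v\cdot v$. Let $\mu$ be piecewise constant on the mortar mesh. We write $\mu(f)=\int_f\mu$ for an interface face and $\mu(f)=0$ for other faces. We write $\mu(T)$ for the integral of $\mu$ over the part of $\Gamma$ lying on the lower-dimensional cell $T$, with $\mu(T)=0$ if $\dim T=n$.

The flux space $W_h$ consists of the pairs $w=(v,\mu)$, with $v$ cellwise in $\mathbb{RT}_0$, such that
$$\sum_{T\ni f}F_{T,f}=\mu(f)\qquad\text{for every non-Dirichlet face }f. \tag{2.1}$$
This is the space of [7, 9], written in terms of the total flux $v=v_0+R_h\mu$. The pressure space $Q_h$ has one value per cell. Define
$$\langle Aw,w\rangle=a(w)=\sum_Ta_T(v)+\int_\Gamma\gamma K_\nu^{-1}\mu^2,\qquad (Bw)_T=\sum_fF_{T,f}-\mu(T).$$
Up to the sign of the pressure, the system matrix of [9] is
$$\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}.$$
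We assume throughout that $\mathcal A$ is invertible, which means that $B$ is onto. The Schur complement $S=BA^{-1}B^T$ satisfies
$$\langle S^{-1}g,g\rangle=\min\{a(w):Bw=g\}. \tag{2.2}$$
The same identity holds for any positive definite matrix and surjection in place of $A$ and $B$.

### 2.2 Mesh geometry

Lengths, angles and spheres attached to a cell $T$ refer to the inner product $x\cdot K|_T^{-1}y$. We write $h_T$, $R_T$ and $c_T$ for the diameter, circumradius and circumcenter. The symbol $|T|$ denotes the Euclidean measure.

Choose a spanning tree of the edges of $T$, and form the determinant, in an orthonormal basis, of the unit vectors along its edges. Let $\vartheta(T)\in(0,1]$ be the largest absolute value obtained in this way. For a segment $\vartheta=1$, and for a triangle $\vartheta$ is the sine of the largest angle. A lower bound on $\vartheta$ is a form of the maximum angle condition [17, 18]. It allows arbitrary aspect ratios.

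We need three notions for tetrahedra.

- For $\rho\ge1$, a tetrahedron $T$ is *$\rho$-spaced* if each of its vertices is at distance at least $R_T/\rho$ from every other vertex of the subdomain mesh. Vertices are regarded as points in space. The circumradii of $\rho$-spaced neighbors with the same $K$ differ by a factor of at most $2\rho$.
- Let $T,T'$ be neighbors across $f$ with the same $K$. Then $c_{T'}-c_T=\ell_f\nu$, where $\nu$ is the unit normal from $T$ to $T'$. The face is *strictly Delaunay* if $\ell_f>0$. Equivalently, the fourth vertex of $T'$ lies outside the closed circumball of $T$.
- The *fan* of $T$ at an edge $e$ consists of the cells reached from $T$ by crossing interior faces that contain $e$. It is *closed* if it surrounds $e$, and *open* otherwise.

It is well known that the vertices of a sliver lie near a circle [14]. We use this fact in the following form.

**Lemma 2.1.** *Let $K=I$. Consider a sequence of $\rho$-spaced tetrahedra with $\vartheta\to0$ whose vertices, circumcenters and face normals converge, and whose circumradii have a positive limit. Then the limit vertices are four distinct points on a circle. The outward normals of the two faces containing one diagonal of this quadrilateral tend to a normal $\mathbf n$ of its plane, and the other two tend to $-\mathbf n$. In particular, the dihedral angles tend to $\pi$ at the two diagonals and to $0$ at the four sides.*

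*Proof.* The limit vertices are distinct and lie on a sphere. They are coplanar because $6|T|\le\vartheta(T)(2R_T)^3$. Hence they lie on a circle, and the limit faces are nondegenerate.

Let $f_i$ be the face opposite the vertex $a_i$, with outward normal $\nu_i$. The barycentric coordinates have gradients $-|f_i|\nu_i/(3|T|)$, so
$$\sum_i|f_i|\,\nu_i\cdot\mathbf n=0,\qquad\sum_i|f_i|(\nu_i\cdot\mathbf n)\,a_i=-3|T|\,\mathbf n\to0 .$$
The limits of $|f_i|\,\nu_i\cdot\mathbf n$ are thus the nonzero coefficients of an affine dependence among the vertices of a convex quadrilateral. Their signs alternate around it, which gives the claim. ∎

**Lemma 2.2.** *Put $M=\binom{\lfloor2\pi\rho\rfloor}{4}$. There is $\theta_0(\rho)\in(0,1]$ such that the $\rho$-spaced tetrahedra with $\vartheta<\theta_0$ have the following properties.*

1. *Each has exactly two obtuse dihedral angles. They occur at opposite edges, which we call its diagonals.*
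2. *A connected set of them with a common $K$ has at most $M$ members.*

*Proof.* After an affine change of variables, a sequence of counterexamples to the first claim with $\vartheta\to0$ has a subsequence that contradicts Lemma 2.1.

If the second claim fails for every $\theta_0$, there is a sequence of connected sets of exactly $M+1$ cells with $\vartheta\to0$. Normalize so that $K=I$ and one cell is inscribed in the unit sphere. Pass to a subsequence with fixed incidences along which Lemma 2.1 applies to every cell.

Neighbors share three limit vertices, so all cells have the same limit circle, of radius $r$ say. Their limit circumradii are at least $r$, so distinct vertices are at least $r/\rho$ apart in the limit. There are therefore at most $\lfloor2\pi\rho\rfloor$ vertices and at most $M$ cells, a contradiction. ∎

Fix thresholds $\rho\ge1$ and $0<\theta\le1$. A cell of positive dimension is *regular* if $\vartheta(T)\ge\theta$.

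**Definition 2.3.** The empty set is *admissible*. If $\theta\le\theta_0(\rho)$, a set $\mathcal S$ of nonregular $\rho$-spaced tetrahedra is *admissible* when the fan of each $T\in\mathcal S$ at each of its diagonals satisfies these conditions:

1. it is closed, and the faces crossed in it are strictly Delaunay;
2. its cells are $\rho$-spaced, have the same $K$ as $T$, and are regular or belong to $\mathcal S$.

Unions of admissible sets are admissible, so every mesh has a largest one. We fix an admissible set $\mathcal S$, and call its members *slivers* and its connected components *clusters*. The remaining nonregular cells of positive dimension are *exceptional*.

Each face of a sliver contains a diagonal and is therefore interior. A cluster $P$ has at most $M$ cells. Let $\partial P$ be the nonempty set of faces $f$ that $P$ shares with a cell $T_f\notin P$. Each such $T_f$ is regular and $\rho$-spaced.

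The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $\theta$ and $\rho$.

## 3 Block preconditioners

We use the framework of [21, 22], as in [9], and include the short proofs to fix the constants. Suppose that $H_w$ and $H_p$ are symmetric and that, for some $\eta\in(0,1]$,
$$\eta A^{-1}\le H_w\le A^{-1},\qquad\eta S^{-1}\le H_p\le S^{-1}. \tag{3.1}$$
Define
$$\mathcal M_D=\begin{pmatrix}H_w&0\\0&H_p\end{pmatrix},\quad\mathcal M_L=\begin{pmatrix}H_w^{-1}&0\\-B&H_p^{-1}\end{pmatrix}^{-1},\quad\mathcal M_U=\begin{pmatrix}H_w^{-1}&B^T\\0&H_p^{-1}\end{pmatrix}^{-1}.$$

### 3.1 Norm equivalence

**Lemma 3.1.** *Let $\Phi=(1+\sqrt5)/2$. In the norm induced by $\mathcal M_D^{-1}$, the bilinear form of $\mathcal A$ has continuity constant at most $\Phi$ and inf-sup constant at least $\eta/\Phi$. Hence $\kappa(\mathcal M_D\mathcal A)\le\Phi^2/\eta$ in this norm.*

*Proof.* Changing the sign of the second block row does not affect these constants. The resulting symmetric matrix has eigenvalues in $\{1,\Phi,-1/\Phi\}$ relative to $\operatorname{diag}(A,S)$ [23]. By (3.1), $\operatorname{diag}(A,S)\le\mathcal M_D^{-1}\le\eta^{-1}\operatorname{diag}(A,S)$. ∎

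### 3.2 Field-of-values equivalence

**Lemma 3.2.** *Let $\mathcal X$ be either $\mathcal M_L\mathcal A$ with the inner product induced by $\mathcal M_D^{-1}$, or $\mathcal A\mathcal M_U$ with the inner product induced by $\mathcal M_D$. Then $(\mathcal Xx,x)\ge\frac12\eta^2\|x\|^2$ and $\|\mathcal Xx\|\le2\|x\|$.*

*Proof.* Put $A_1=H_w^{1/2}AH_w^{1/2}$ and $B_1=H_p^{1/2}BH_w^{1/2}$. Then $\eta I\le A_1\le I$ and $\eta^2I\le B_1B_1^T\le I$. In orthonormal coordinates the two operators are
$$\begin{pmatrix}A_1&B_1^T\\B_1(A_1-I)&B_1B_1^T\end{pmatrix},\qquad\begin{pmatrix}A_1&(I-A_1)B_1^T\\-B_1&B_1B_1^T\end{pmatrix}.$$
Every block has norm at most one, which gives the upper bound. With $y=B_1^Tp$, the quadratic forms at $(w,p)$ equal
$$(A_1w,w)\pm(A_1w,y)+|y|^2\ge\tfrac12\big((A_1w,w)+|y|^2\big)\ge\tfrac12\eta^2\big(|w|^2+|p|^2\big).\qquad∎$$

## 4 Robust preconditioners without shape regularity

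It remains to construct blocks that satisfy (3.1) with $\eta$ independent of the mesh.

### 4.1 A network formulation

Let $T$ be a cell of dimension $d\ge1$, with vertices $a_0,\dots,a_d$ and opposite faces $f_0,\dots,f_d$. Take a tree attaining $\vartheta(T)$ and root it at $a_0$. For $i\ge1$ let $a_{\pi(i)}$ be the parent of $a_i$, and put $t_i=a_i-a_{\pi(i)}$. Let $I_i$ be the sum of $F_{T,f_j}$ over the vertices $a_j$ of the subtree rooted at $a_i$. Thus $I_0$ is the total outflow. Define
$$\tilde a_T(v)=\frac1{d^2|T|}\Big(h_T^2I_0^2+\sum_{i=1}^d|t_i|^2I_i^2\Big).$$

**Lemma 4.1.** *For $v\in\mathbb{RT}_0(T)$ we have $\frac{\vartheta(T)^2}{85}\tilde a_T(v)\le a_T(v)\le4\tilde a_T(v)$.*

*Proof.* The field $u=d|T|v$ is
$$u(x)=\sum_jF_{T,f_j}(x-a_j)=I_0(x-a_0)-\sum_{i\ge1}I_it_i,$$
and $d^2|T|a_T(v)$ is the mean of $|u|^2$ over $T$. The upper bound follows from the Cauchy–Schwarz inequality.

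Put $\Sigma=\sum_j|u(a_j)|^2$. The formula for the mass matrix of affine functions shows that the mean of $|u|^2$ is at least $\Sigma/((d+1)(d+2))\ge\Sigma/20$. Taking the difference of $u$ along a longest edge gives $h_T^2I_0^2\le2\Sigma$.

The squared singular values of the matrix with columns $t_i/|t_i|$ have sum $d\le3$ and product $\vartheta^2$. The smallest is therefore at least $4\vartheta^2/9$, and
$$\sum_{i\ge1}|t_i|^2I_i^2\le\tfrac94\vartheta^{-2}|u(a_0)|^2\le\tfrac94\vartheta^{-2}\Sigma .$$
Since $20(2+\frac94)=85$, the lower bound follows. ∎

On a regular $\rho$-spaced tetrahedron all edges are comparable to $h_T$, so
$$a_T(v)\simeq r_T\sum_fF_{T,f}^2,\qquad r_T=h_T^2/|T|. \tag{4.1}$$

Let $Y$ be the space of pairs $y=(v,\mu)$ in which $v$ is given only on the cells outside $\mathcal S$ and (2.1) is not imposed. Define a block diagonal matrix $\tilde A$ on $Y$ by
$$\langle\tilde Ay,y\rangle=\tilde a(y)=\sum_{T\text{ regular}}\tilde a_T(v)+\sum_{T\text{ exceptional}}a_T(v)+\int_\Gamma\gamma K_\nu^{-1}\mu^2 .$$

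The network has three kinds of nodes. We define the balance $\tilde By$, and the load $Eg$ of a vector $g$ of cell sources, by the following table.

| node | $\tilde By$ | $Eg$ |
|---|---|---|
| cell $T\notin\mathcal S$ | $\sum_fF_{T,f}-\mu(T)$ | $g_T$ |
| non-Dirichlet face $f$ belonging to no sliver | $\mu(f)-\sum_{T\ni f}F_{T,f}$ | $0$ |
| cluster $P$ | $-\sum_{f\in\partial P}F_{T_f,f}$ | $\sum_{T\in P}g_T$ |

If $\tilde w\in Y$ is the restriction of $w\in W_h$, then
$$\tilde B\tilde w=EBw. \tag{4.2}$$

The map $\tilde B$ is onto. Indeed, if $\tilde B^Tx=0$, then (4.2) and the surjectivity of $B$ give $E^Tx=0$, so $x$ vanishes at cells and clusters. Testing with a single flux $F_{T,f}$ then shows that $x$ vanishes at faces. Hence
$$L=\tilde B\tilde A^{-1}\tilde B^T$$
is positive definite.

To write $L$ explicitly, set $x_f=0$ on Dirichlet faces and $x_f=x_P$ for $f\in\partial P$. On each cell,
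$$\sum_jF_{T,f_j}(x_T-x_{f_j})=I_0(x_T-x_{f_0})+\sum_{i\ge1}I_i(x_{f_{\pi(i)}}-x_{f_i}).$$
The contributions of a regular cell $T$ and of a mortar cell $\omega$ to $\langle Lx,x\rangle$ are therefore
$$d^2|T|\Big(\frac{(x_T-x_{f_0})^2}{h_T^2}+\sum_{i=1}^d\frac{(x_{f_{\pi(i)}}-x_{f_i})^2}{|t_i|^2}\Big)\qquad\text{and}\qquad\frac{\big(\int_\omega(x^+-x^-)\big)^2}{\int_\omega\gamma K_\nu^{-1}} . \tag{4.3}$$
Here $x^+$ and $x^-$ are the piecewise constant functions on $\Gamma$ given by the values at interface faces and at lower-dimensional cells.

Call the mortar grid *nested* if each mortar cell lies in one interface face and one lower-dimensional cell. Matching grids are nested. If the mortar grid is nested and no cell is exceptional, (4.3) shows that $L$ is a weighted graph Laplacian with one grounded node.

Next we define the local problems. Let $W_P\subset W_h$ be spanned by the Raviart–Thomas basis functions of the faces of the cells in $P$. Let $W_0$ be the subspace with zero flux through all sliver faces. Then $W_h=W_0\oplus\bigoplus_PW_P$.

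**Lemma 4.2.** *For the corresponding decomposition $w=w_0+\sum_Pw_P$,*
$$a(w)\simeq\tilde a(\tilde w_0)+\sum_Pa(w_P).$$

*Proof.* Only one component is nonzero on a sliver, and only $w_0$ is nonzero on $\Gamma$ and on cells without a sliver face. The other cells are of the form $T_f$. There (4.1) holds, and the components use disjoint sets of faces. Thus $a(w)\simeq a(w_0)+\sum_Pa(w_P)$. Lemma 4.1 gives $a(w_0)\simeq\tilde a(\tilde w_0)$. ∎

Let $\tilde A_0$ represent $\tilde a$ on $W_0$, and let $A_P$ represent $a$ on $W_P$. Let $B_Pw_P$ be the restriction of $Bw_P$ to the cells of $P$. The map $B_P$ is onto, because a unit flux can be led from any cell of $P$ along a path of neighbors to $\partial P$. Our two blocks are
$$\hat H_w=\tilde A_0^{-1}\oplus\bigoplus_PA_P^{-1},\qquad\hat H_p=E^TL^{-1}E+\sum_P\big(B_PA_P^{-1}B_P^T\big)^{-1}. \tag{4.4}$$
The local matrices have order at most $4M$, and those in $\hat H_p$ are extended by zero.

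### 4.2 Flow past slivers

The network lets flux pass freely between any two faces of $\partial P$. A very flat cluster, by contrast, transmits flux cheaply only as a uniform flow across its plane. Any other transfer must take a detour, which may be obstructed by further clusters. We use the Delaunay property to show that these obstructions are ordered and come to an end.

**Limit configurations.** Consider a sequence of meshes indexed by $k$. In each, let $\mathcal U_k$ be a set of $\rho$-spaced tetrahedra of one subdomain with a common $K$, one of which is marked. By an affine change of variables and a scaling of $K$, we may assume that $K=I$ and that the marked cell is inscribed in the unit sphere. With fluxes preserved, this multiplies all $a_T$ and $r_T$, $T\in\mathcal U_k$, by the same factor.

The number of cells reached from the marked cell in $j$ steps within $\mathcal U_k$ is bounded in terms of $j$. Their circumradii lie between $(2\rho)^{-j}$ and $(2\rho)^j$. By a diagonal argument we pass to a subsequence such that, for every $j$, the incidences and face types of these cells are eventually fixed, and their vertices, circumcenters and normals converge. A *cell* now means such a convergent sequence. Statements about finitely many cells are meant for large $k$.

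A cell is *flat* if its volume, or equivalently $\vartheta$, tends to zero. Otherwise it is *solid*, and its dihedral angles have limits in $(0,\pi)$. We assume:

> **(F)** The fans of every flat cell at its diagonals lie in $\mathcal U_k$, and the faces crossed in them are strictly Delaunay.

Such a fan at an edge $e$ has boundedly many cells, since its vertices lie within $2\rho|e|$ of $e$ and are at least $|e|/(2\rho)$ apart.

A *stack* $Z$ is a maximal connected set of flat cells. By Lemmas 2.1 and 2.2 it is finite and has a single limit plane. Choose a unit normal $\mathbf n$ of this plane. Each cell of $Z$ has two *upper* faces, whose outward normals tend to $\mathbf n$ and which meet in its *upper diagonal*. Its other two faces are *lower*. A face shared by two cells of $Z$ is upper for one and lower for the other.

Passing from $T\in Z$ through an upper face $f$ to a neighbor $T'$ gives
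$$(c_{T'}-c_T)\cdot\mathbf n\ge\ell_f/2>0. \tag{4.5}$$
Hence ascending paths in $Z$ have no cycles. Each can be continued to an *upper end*, meaning an upper face not shared with another cell of $Z$. Everything we say about upper objects holds for lower ones after reversing $\mathbf n$.

Let $e$ be the upper diagonal of $T\in Z$. From each upper face of $T$ we start a *walk* around $e$. If the current face is an upper end, the walk stops there. Otherwise it enters the next cell of $Z$. If $e$ is a diagonal of that cell, the walk stops at the cell. If $e$ is a side, the walk continues through the other face containing $e$, which is an upper face.

Suppose that the fan of $T$ at $e$ is closed. The limit angles of its cells other than $T$ sum to $\pi$, so there are two cases.

- **(a)** None of these cells is solid. Then exactly one has limit angle $\pi$, and both walks stop at it.
- **(b)** One of them is solid. Then all the flat ones have limit angle $0$. The walks stop at interior upper ends, which lead into the first and the last solid cell of the fan. The part of the fan from the first to the last solid cell, which excludes $T$, is called an *arch* of $Z$.

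The next lemma is a version of Newman's diamond argument from rewriting theory.

**Lemma 4.3.** *Let an equivalence relation on the upper ends of $Z$ be given. Suppose that, for every $T\in Z$, the two walks stop at the same cell or at equivalent upper ends. Then all upper ends of $Z$ are equivalent.*

*Proof.* Let $U(T)\ne\emptyset$ be the set of upper ends reached by ascending paths from $T$. We show that $U(T)$ lies in one class, by induction on the length of the longest such path.

The ends reached through one upper face of $T$ form either a singleton or the set $U(T')$ of the cell above that face. They lie in one class by induction. The walks are ascending paths, so the hypothesis identifies the classes belonging to the two upper faces.

If $T'\in Z$ lies directly above $T$, then $U(T')\subset U(T)$. Since $Z$ is connected, the class does not depend on $T$. ∎

Let $\delta_T$ denote a unit source in the cell $T$.

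**Lemma 4.4.** *There are $m$ and $C$, depending only on $\theta$ and $\rho$, with the following property. For every cluster $P$ and all $f,f'\in\partial P$ there is $z\in W_h$, with zero mortar part and supported in cells at most $m$ steps from $T_f$, such that*
$$Bz=\delta_{T_f}-\delta_{T_{f'}},\qquad a(z)\le C\,r_{T_f}.$$

*Proof.* Suppose not, and for each $k$ take a counterexample with $m=C=k$. Mark $T_f$. Let $\mathcal U_k$ consist of the $\rho$-spaced tetrahedra of its subdomain that have the same $K$ and are regular or slivers. Pass to a limit configuration. Flat cells are slivers for large $k$, so (F) holds and their fans at diagonals are closed.

Beyond each upper or lower end of a stack $Z$ there is thus a solid cell, which we call an upper or lower neighbor of $Z$. Let $\ell(Z)$ be the maximum of $\ell_s$ over the faces $s$ of the cells of $Z$. This is a positive bounded sequence.

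*Step 1: the cells of an arch are almost cospherical.* Consider an arch of $Z$, arising from a cell $T$ and a diagonal $e$. For a face $s\supset e$ of the fan, let $\varphi_s$ be its angle around $e$, measured from one of the two faces of $T$ at $e$ in the direction away from $T$.

In the plane orthogonal to $e$, the circumcenter moves by $\ell_s(-\sin\varphi_s,\cos\varphi_s)$ when $s$ is crossed. Since the fan is closed,
$$\sum_s\ell_s\sin\varphi_s=0 .$$
If $s$ lies between two cells of the arch, then $\varphi_s$ has a limit in $(0,\pi)$, because a solid cell precedes $s$ and a solid cell follows it. Every other $s$ is a face of a cell of $Z$ and has $\varphi_s\to0$ or $\varphi_s\to\pi$. Its term is therefore $o(\ell(Z))$. All $\ell_s$ are positive, so
$$\ell_s=o(\ell(Z))\qquad\text{for every face }s\text{ between consecutive cells of an arch of }Z. \tag{4.6}$$

Call two upper ends equivalent if the circumcenters of the solid cells beyond them differ by $o(\ell(Z))$. By (a), (b) and (4.6), Lemma 4.3 applies. Hence
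$$|c_{T'}-c_{T''}|=o(\ell(Z))\quad\text{if }T',T''\text{ are both upper or both lower neighbors of }Z. \tag{4.7}$$

*Step 2: ordering the stacks.* Write $Z'\prec Z$ if a cell of the stack $Z'$ belongs to an upper or lower arch of $Z$. We claim that
$$Z'\prec Z\quad\Longrightarrow\quad\ell(Z')=o(\ell(Z)). \tag{4.8}$$

The cell in question lies in a maximal run of flat cells of the arch, bounded by solid cells $T_1$ and $T_2$. The axis of the fan is a side of every cell in the run. The run is therefore an ascending or a descending path in $Z'$. So one of $T_1,T_2$ is an upper neighbor of $Z'$ and the other is a lower neighbor. By (4.6), $|c_{T_1}-c_{T_2}|=o(\ell(Z))$.

Every face $s$ of a cell of $Z'$ is crossed by an ascending path from some lower neighbor $T_-$ of $Z'$ to some upper neighbor $T_+$. By (4.5), and by (4.7) applied to $Z'$,
$$\ell_s/2\le|c_{T_+}-c_{T_-}|\le|c_{T_1}-c_{T_2}|+o(\ell(Z')).$$
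Taking the maximum over $s$ and absorbing the last term proves (4.8).

*Step 3: there is no infinite chain $Z_0\succ Z_1\succ\cdots$.* By (4.8), the stacks of such a chain are distinct, and $\ell(Z_j)\to0$ as $k\to\infty$ for each $j\ge1$. Together with (4.6), this shows that any two cells of $Z_1\cup Z_2\cup\cdots$ are joined by a finite path that crosses only faces with $\ell_s\to0$.

Neighbors with the same limit circumcenter have the same limit circumsphere. All these cells are thus inscribed, in the limit, in one sphere, of radius $R$ say. Their limit vertices are at least $R/\rho$ apart. There are only finitely many such vertices, and hence finitely many such cells. This contradicts the distinctness of the stacks.

*Step 4: construction of the flows.* Call solid cells $T',T''$ *linked* if there are $z_k\in W_h$, with zero mortar part and supported in a fixed finite set of cells, such that $Bz_k=\delta_{T'}-\delta_{T''}$ and $a(z_k)=O(1)$. This is an equivalence relation. Solid cells sharing an interior face are linked by the basis function of that face.

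We claim that all solid neighbors of a stack $Z$ are linked. By Step 3 we may use induction and assume the claim for every $Z'\prec Z$. Consecutive solid cells in an arch of $Z$ either share a face or are neighbors of such a $Z'$. Hence the first and last cells of each arch are linked. By Lemma 4.3, all upper neighbors of $Z$ are linked, and so are all lower neighbors.

Now give each face of a cell of $Z$ the flux of the constant field $\mathbf n$, and set all other degrees of freedom to zero. The resulting $z\in W_h$ equals $\mathbf n$ on the cells of $Z$. It has bounded fluxes on their solid neighbors and vanishes elsewhere, so $a(z)=O(1)$. If $T_s$ denotes the solid cell beyond the end $s$, then
$$Bz=\sum_{s\text{ lower end}}\beta_s\delta_{T_s}-\sum_{s\text{ upper end}}\beta_s\delta_{T_s},$$
where $\beta_s$ tends to the positive limit area of $s$. The two sets of coefficients have the same sum $\beta$, because $z$ is divergence free in $Z$.

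Use the links already found to collect the sources in one lower neighbor and the sinks in one upper neighbor. Dividing by $\beta$ links these two cells, and the claim follows.

Finally, $T_f$ and $T_{f'}$ are regular, hence solid. They are joined through $P$ by a path of at most $M+1$ steps. Consecutive solid cells on this path share a face or are neighbors of one stack, so $T_f$ and $T_{f'}$ are linked. Since $r_{T_f}$ has a positive limit, this contradicts the choice of the sequence for large $k$. ∎

### 4.3 Block diagonal and block triangular preconditioners

**Theorem 4.5.** *Fix $\theta$ and $\rho$. There are $\sigma_w,\sigma_p,\eta>0$, depending only on these thresholds, with the following property. For every discretization as in Section 2.1 and every admissible set $\mathcal S$, the blocks $H_w=\sigma_w\hat H_w$ and $H_p=\sigma_p\hat H_p$ satisfy (3.1). Consequently*
$$\kappa(\mathcal M_D\mathcal A)\le\Phi^2/\eta,$$
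*and $\mathcal M_L$ and $\mathcal M_U$ are FOV-equivalent to $\mathcal A$ with constants $\eta^2/2$ and $2$.*

*If $\mathcal S=\emptyset$, one may take $\sigma_w=1/4$, $\sigma_p=\theta^2/85$ and $\eta=\theta^2/340$. In that case $\kappa(\mathcal M_D\mathcal A)<891/\theta^2$.*

*Proof.* Lemma 4.2 states that $\hat H_w\simeq A^{-1}$. For the pressure block, (2.2) gives
$$\langle\hat H_pg,g\rangle=\min_{\tilde By=Eg}\tilde a(y)+\sum_P\ \min_{B_Pw_P=g|_P}a(w_P). \tag{4.9}$$

Let $Bw=g$. By (4.2), the restriction $\tilde w$ and the components $w_P$ are feasible in (4.9). Their total energy is $\lesssim a(w)$ by Lemmas 4.1 and 4.2. Thus $\hat H_p\lesssim S^{-1}$.

Conversely, let $y$ and $w_P$ be the minimizers in (4.9). Setting the fluxes of $y$ through sliver faces to zero gives an element $w_0\in W_0$. By Lemma 4.1 and (4.1), $\tilde a(\tilde w_0)\lesssim\tilde a(y)$. Put $w'=w_0+\sum_Pw_P$. Lemma 4.2 gives $a(w')\lesssim\langle\hat H_pg,g\rangle$, and the definitions give
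$$g-Bw'=\sum_P\sum_{f\in\partial P}\xi_f\,\delta_{T_f},\qquad\xi_f=F_{T_f,f}(y)-F_{T_f,f}(w_P).$$
Both $y$ and $w_P$ carry the total flux $\sum_{T\in P}g_T$ out of $P$. Hence $\sum_{f\in\partial P}\xi_f=0$ for each $P$.

Fix one face $f_P\in\partial P$. For $f\in\partial P$ let $z_f$ be given by Lemma 4.4, with $Bz_f=\delta_{T_f}-\delta_{T_{f_P}}$. Then
$$w=w'+\sum_P\sum_{f\in\partial P}\xi_fz_f$$
satisfies $Bw=g$. A tetrahedron has at most four neighbors, so each cell lies in the support of at most $4\cdot5^m$ of the $z_f$. By the Cauchy–Schwarz inequality and (4.1),
$$a\Big(\sum_{P,f}\xi_fz_f\Big)\lesssim\sum_{P,f}r_{T_f}\xi_f^2\lesssim\tilde a(y)+\sum_Pa(w_P)=\langle\hat H_pg,g\rangle .$$
Thus $S^{-1}\lesssim\hat H_p$. Scaling the blocks gives (3.1), and Lemmas 3.1 and 3.2 apply.

If $\mathcal S=\emptyset$, then $W_0=W_h$, and $\tilde By=Eg$ means exactly that $y\in W_h$ and $By=g$. Lemma 4.1 then gives
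$$\tfrac{\theta^2}{85}A^{-1}\le\hat H_w\le4A^{-1},\qquad\tfrac14S^{-1}\le\hat H_p\le\tfrac{85}{\theta^2}S^{-1}.\qquad∎$$

**Remark.** Nothing is approximated on exceptional cells, where the construction is ordinary hybridization. The gain lies in the regular cells and the slivers, which contribute only graph edges to the global problems. When slivers are present, $\theta_0$ and $\eta$ come from compactness arguments and are not explicit.

### 4.4 Inexact solves and cost

Let $N=\dim W_h+\dim Q_h$. We count exact arithmetic operations and use the following result of Kyng and Sachdeva [20, Theorem 3.1]. For the Laplacian $\Lambda$ of a connected weighted multigraph with $V$ vertices and $J$ edges, a randomized algorithm computes a Cholesky factorization of a matrix $\Lambda'$ such that $\frac12\Lambda\le\Lambda'\le\frac32\Lambda$ with probability at least $1-2V^{-2}$. The expected work and the expected number of nonzeros are $O(J\log^3V)$.

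**Theorem 4.6.** *Suppose that no cell is exceptional and that the mortar grid is nested. Let $0<\varepsilon\le1/2$. A randomized algorithm solves $\mathcal Ax=b$, with probability $1-O(N^{-2})$, to relative accuracy $\varepsilon$ in the norm induced by $\operatorname{diag}(A,S)$. Its expected cost is*
$$O\big(N\log^4N\,\log(1/\varepsilon)\big),$$
*with a constant that depends only on $\theta$ and $\rho$.*

*Proof.* The set $\mathcal S$ consists of all nonregular cells. The clusters, the local inverses and $L$ are therefore computed in $O(N)$ operations. The matrix $L$ is a grounded graph Laplacian with $O(N)$ edges. We apply the cited result to its graph, attaching pendant vertices if necessary so that $V\ge N$. Replacing $L^{-1}$ by the resulting approximation changes $\hat H_p$ by a factor of at most two.

For $\tilde A_0^{-1}$ we must preserve the constraints exactly. Identify $W_0$ with the kernel in $Y$ of the map $B_0$ defined by
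$$(B_0y)_f=\mu(f)-\sum_{T\ni f,\ T\notin\mathcal S}F_{T,f},$$
where $f$ runs over the non-Dirichlet faces of the cells outside $\mathcal S$. In the coordinates $I_i$ and $\int_\omega\mu$, the matrix $\tilde A$ is diagonal. In the same coordinates, $B_0$ is the incidence matrix of a graph with $J=O(N)$ edges, in which all cell nodes and Dirichlet faces form one grounded node. The cell trees connect this graph. Its grounded Laplacian is $L_0=B_0\tilde A^{-1}B_0^T$.

Following Vaidya (see [5]), take a spanning tree of maximum conductance, with grounded Laplacian $L_*$. The endpoints of each edge are joined by a path of at most $J$ tree edges of no smaller conductance. Hence $L_0\le J^2L_*$. Let $R$ be the right inverse of $B_0$ that routes flux along the tree. Then
$$\tilde a(RB_0y)=\langle L_*^{-1}B_0y,B_0y\rangle\le J^2\langle L_0^{-1}B_0y,B_0y\rangle\le J^2\tilde a(y).$$
So $\Pi=I-RB_0$ projects $Y$ onto $W_0$ with $\tilde a$-norm at most $1+J$. Both $\Pi$ and $\Pi^T$ are applied in $O(N)$ operations.

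For symmetric $X$ put
$$G(X)=\Pi\big(\tilde A^{-1}-\tilde A^{-1}B_0^TXB_0\tilde A^{-1}\big)\Pi^T .$$
The Lagrange multiplier formula for minimization on $\ker B_0$ gives $G(L_0^{-1})=\tilde A_0^{-1}$. If $(1-\delta)L_0^{-1}\le X\le L_0^{-1}$, then
$$0\le G(X)-\tilde A_0^{-1}\le\delta\,\Pi\tilde A^{-1}\Pi^T\le\delta(1+J)^2\tilde A_0^{-1}.$$
Richardson iteration with step $\frac12$, preconditioned by the approximate factorization of $L_0$, yields such an $X$ with $\delta=(2/3)^t$ after $t$ steps. Thus $t=O(\log N)$ steps give $\tilde A_0^{-1}\le G(X)\le2\tilde A_0^{-1}$.

After rescaling, the inexact blocks satisfy (3.1) with $\eta$ reduced by an absolute factor. Each application costs $O(N\log^4N)$ in expectation. By Lemma 3.1, MINRES applied to the symmetric form of the system needs $O(\log(1/\varepsilon))$ steps. ∎

## 5 Examples

We now identify meshes without exceptional cells. For comparison, let $\mathcal B_D=\operatorname{diag}(A,S_D)^{-1}$, with $S_D=BD_A^{-1}B^T$, be the preconditioner of [9]. The operator $\mathcal B_D\mathcal A$ fixes $(w,0)$ whenever $Bw=0$. If $\ker B\neq\{0\}$, it follows that, in the norm induced by $\mathcal B_D^{-1}$,
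$$\kappa(\mathcal B_D\mathcal A)^2\ge\frac{\langle Bz,q\rangle^2}{a(z)\,\langle S_Dq,q\rangle}\qquad\text{for all nonzero }z\in W_h,\ q\in Q_h. \tag{5.1}$$
Both counterexamples below have $K=I$ and no fractures, and in both a constant field lies in $\ker B$.

### 5.1 Example: thin elements

If $\vartheta(T)\ge\theta$ for all cells, take $\mathcal S=\emptyset$. No cell is exceptional, the explicit bounds of Theorem 4.5 hold, and Theorem 4.6 applies to nested mortar grids.

Every planar straight-line graph with $V$ vertices has a conforming triangulation with $O(V^2)$ vertices and no angle above $11\pi/15$ [26]. For scalar $K$, the single value $\theta=0.74$ therefore serves suitable meshes of every two-dimensional network, and their uniform refinements, however acute the intersections are.

The bound of [9] does not extend to this class. Divide the unit square into $j$ equal horizontal strips and cut each along a diagonal, so that $\vartheta\equiv1$. Prescribe the pressure at the top and bottom, and no flow at the sides.

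For $q\equiv1$, only the two Dirichlet faces contribute to $\langle S_Dq,q\rangle$. Their unit-flux basis functions have energy at least $cj$, so $\langle S_Dq,q\rangle=O(1/j)$. Let $z$ be the Raviart–Thomas interpolant of $(0,y)$. On a triangle with its right angle at $(x_0,y_0)$ it equals $\frac12(x-x_0,\,y+y_0)$. Hence $a(z)\le5/4$ and $\langle Bz,q\rangle=1$. By (5.1), $\kappa(\mathcal B_D\mathcal A)\ge c\sqrt j$.

### 5.2 Example: Delaunay meshes with slivers

We say that an edge of a tetrahedron lies on a *ridge* if the fan there is open and has total angle different from $\pi$. Such edges occur where the boundary of a rock subdomain bends, which includes fracture tips.

**Theorem 5.1.** *Let $n=3$, let all grids match, and let $K$ be a constant scalar in each subdomain. Let $\rho_0,\alpha>0$ and assume:*

1. *the rock meshes together form the Delaunay tetrahedralization of a convex polyhedron, and no empty sphere passes through five vertices;*
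2. *the circumradius of each tetrahedron is at most $\rho_0$ times its shortest edge;*
3. *no tetrahedron has a dihedral angle above $\pi-\alpha$ at an edge on a ridge.*

*Then there are $\theta$ and $\rho$, depending only on $\rho_0$ and $\alpha$, for which the set of all nonregular cells is admissible. Theorems 4.5 and 4.6 therefore hold with constants that depend only on $\rho_0$ and $\alpha$.*

The third assumption holds for every mesh if the rock subdomains are convex with dihedral angles at most $\pi-\alpha$.

*Proof.* We first show that every tetrahedron is $\rho$-spaced with $\rho=\rho_0e^{2\pi\rho_0}$. Bounds of this kind are known [11]. We give a proof that includes boundary vertices.

Fix a vertex $a$. On the cone spanned at $a$ by a tetrahedron $T$, put $\psi(x)=2(c_T-a)\cdot x$. For each edge $ab$ we have $\psi(b-a)=|b-a|^2$, so $\psi$ is continuous on the tangent cone of the polyhedron at $a$.

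A unit vector in the cone of $T$ is a nonnegative combination of the three unit edge vectors, with coefficient sum at least one. At such a vector,
$$\psi\ge R_T/\rho_0,\qquad|\nabla\psi|=2R_T .$$
Hence $\log\psi$ is $2\rho_0$-Lipschitz along great-circle arcs in the tangent cone. By convexity, any two directions are joined by such an arc of length at most $\pi$. A nearest vertex $b$ to $a$ is joined to $a$ by a Delaunay edge, and $\psi=|b-a|$ at the unit vector in its direction. Thus $R_T/\rho_0\le e^{2\pi\rho_0}|b-a|$, as required.

Fracture triangles are faces of tetrahedra, so they satisfy $\vartheta\ge1/(2\rho_0)$ by the law of sines. All interior faces of tetrahedra are strictly Delaunay. It remains to show that, for small $\theta$, nonregular tetrahedra have closed fans at their diagonals.

Suppose not. Then there is a sequence of marked tetrahedra $T$ with $\vartheta\to0$, each with an open fan at a diagonal. Let $\mathcal U_k$ consist of all cells of the subdomain, and pass to a limit configuration. Condition (F) holds. Let $Z$ be the stack of $T$, oriented so that the diagonal in question is upper. Call two upper ends equivalent if both are interior faces, or if both are boundary faces that are coplanar for all large $k$.

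Consider the fan of any cell of $Z$ at its upper diagonal. If it is closed, cases (a) and (b) show that the walks stop at the same cell or at interior ends. If it is open, its total angle is exactly $\pi$ by the third assumption. Its other cells then have limit angle $0$ and are flat. The walks therefore reach the two boundary faces of the fan, which are coplanar.

By Lemma 4.3, all upper ends of $Z$ are equivalent. Those reached by the walks from $T$ are boundary faces, so all upper ends lie in one plane for large $k$.

Each vertex of a flat cell belongs to one of its upper faces. Ascending from $T$ through faces that contain a given vertex of $T$, we reach an upper end containing that vertex. Hence the four vertices of $T$ are exactly coplanar for large $k$, which is impossible. ∎

The bound of [9] does not extend to this class either. Take the integer points of $[0,3]^3$, with Dirichlet conditions on the boundary. Move the four vertices of $[1,2]^3$ with even coordinate sum by $\tau(1,1,1)$, and let $\tau\to0$. Reach general position by a further generic perturbation of size $o(\tau)$ that keeps the boundary points in their facets.

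The Delaunay meshes have bounded radius–edge ratio. Otherwise a sequence of empty circumballs would tend to a half-space free of lattice points, and the four vertices of a tetrahedron would lie in one facet of the box. Theorem 5.1 therefore applies uniformly in $\tau$.

Each face of the central cube becomes a tetrahedron of volume $O(\tau)$. Before the last perturbation, its diagonals have equal length and their midpoints differ by $\tau(1,1,1)$. Its circumcenter lies on the bisecting planes of both diagonals and is equidistant from the two midpoints, so it tends to the center of the square. The limit circumball contains no other lattice point, and these six slivers belong to the mesh. Their neighbors have nondegenerate limits, because no fifth lattice point lies on the circumcircle of a square.

Let $q$ be the indicator of the region enclosed by the six slivers. Its boundary consists of twelve sliver faces, whose unit-flux basis functions have energy at least $c/\tau$. Hence $\langle S_Dq,q\rangle=O(\tau)$. Let $z$ be the uniform flow across one sliver, constructed as in Step 4 of Lemma 4.4. Then $a(z)=O(1)$ and $|\langle Bz,q\rangle|\to1$. By (5.1), $\kappa(\mathcal B_D\mathcal A)\ge c\,\tau^{-1/2}$.

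## 6 Conclusions

With the blocks (4.4), the norm and FOV equivalence results of [9] hold without shape regularity. For nested mortar grids and meshes made of maximum-angle cells and admissible Delaunay slivers, only graph Laplacians and local matrices of bounded size have to be inverted. The total arithmetic cost is then nearly linear, independently of coefficient contrast, aspect ratios and the flatness of the slivers.

We have not proved this cost bound for non-nested mortar grids or for meshes with exceptional cells, such as a nearly flat tetrahedron with a diagonal on a fracture tip. Theorem 4.5 still holds in those cases, but $L$ need not be a graph Laplacian. Explicit constants in Lemma 4.4 and a numerical study also remain open.

## References

1. P. F. Antonietti, J. De Ponti, L. Formaggia, A. Scotti, Preconditioning techniques for the numerical solution of flow in fractured porous media. J. Sci. Comput. 86 (2021).
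2. D. N. Arnold, F. Brezzi, Mixed and nonconforming finite element methods: implementation, postprocessing and error estimates. RAIRO Modél. Math. Anal. Numér. 19 (1985).
3. H. Avron, D. Chen, G. Shklarski, S. Toledo, Combinatorial preconditioners for scalar elliptic finite-element problems. SIAM J. Matrix Anal. Appl. 31 (2009).
4. J. Baranger, J.-F. Maitre, F. Oudin, Connection between finite volume and mixed finite element methods. RAIRO Modél. Math. Anal. Numér. 30 (1996).
5. M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, S. Toledo, Support-graph preconditioners. SIAM J. Matrix Anal. Appl. 27 (2006).
6. E. G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM J. Numer. Anal. 46 (2008).
7. W. M. Boon, J. M. Nordbotten, I. Yotov, Robust discretization of flow in fractured porous media. SIAM J. Numer. Anal. 56 (2018).
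8. A. Budiša, W. M. Boon, X. Hu, Mixed-dimensional auxiliary space preconditioners. SIAM J. Sci. Comput. 42 (2020).
9. A. Budiša, X. Hu, Block preconditioners for mixed-dimensional discretization of flow in fractured porous media. arXiv:1905.13513 (2019).
10. Y. Chen, G. N. Wells, Multigrid on unstructured meshes with regions of low quality cells. arXiv:2402.12947 (2024).
11. S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello, S.-H. Teng, Sliver exudation. J. ACM 47 (2000).
12. M. Duprez, V. Lleras, A. Lozinski, Finite element method with local damage on the mesh. arXiv:1808.06350 (2018).
13. H. Edelsbrunner, An acyclicity theorem for cell complexes in $d$ dimensions. Combinatorica 10 (1990). The monotonicity (4.5) is a local form of this property.
14. H. Edelsbrunner et al., Smoothing and cleaning up slivers. Proc. 32nd ACM Symposium on Theory of Computing (2000).
15. M. H. A. Newman, On theories with a combinatorial definition of "equivalence". Ann. of Math. 43 (1942). Source of the diamond argument used in Lemma 4.3.
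16. X. Hu, E. Keilegavlen, J. M. Nordbotten, Effective preconditioners for mixed-dimensional scalar elliptic problems. arXiv:2206.03203 (2022).
17. P. Jamet, Estimations d'erreur pour des éléments finis droits presque dégénérés. RAIRO Anal. Numér. 10 (1976).
18. M. Křížek, On the maximum angle condition for linear tetrahedral elements. SIAM J. Numer. Anal. 29 (1992).
19. O. A. Krzysik, B. S. Southworth, G. A. Wimmer, Broken-space additive Schwarz mass inverse approximations and (block) preconditioning. arXiv:2607.12138 (2026).
20. R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. Proc. 57th IEEE Symposium on Foundations of Computer Science (2016); arXiv:1605.02353.
21. D. Loghin, A. J. Wathen, Analysis of preconditioners for saddle-point problems. SIAM J. Sci. Comput. 25 (2004).
22. K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of partial differential equations. Numer. Linear Algebra Appl. 18 (2011).
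23. M. F. Murphy, G. H. Golub, A. J. Wathen, A note on preconditioning for indefinite linear systems. SIAM J. Sci. Comput. 21 (2000).
24. A. Quiriny, J. Lambrechts, N. Moës, V. Kučera, J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes. arXiv:2606.14301 (2026).
25. J. R. Shewchuk, Tetrahedral mesh generation by Delaunay refinement. Proc. 14th Symposium on Computational Geometry (1998).
26. T.-S. Tan, An optimal bound for high-quality conforming triangulations. Discrete Comput. Geom. 15 (1996).
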